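\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{question}[thm]{Question}
\newtheorem{introtheorem}{Theorem}
\newtheorem*{thmone}{Theorem 1}
\newtheorem*{thmtwo}{Theorem 2}
\newtheorem*{thmthree}{Theorem 3}

\DeclareMathOperator{\code}{code}
\DeclareMathOperator{\tk}{Tk}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\scC}{\mathscr C}
\newcommand{\scD}{\mathscr D}
\newcommand{\sfL}{\mathsf L}

\title{Covector Codes and the Hardness of Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

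\begin{document}

\begin{abstract}
A neural code is called convex if it records how a family of open convex sets, in some Euclidean space, overlap. Kunin, Lienkaemper, and Rosen attached to each uniform oriented matroid of rank 3 a code which is convex exactly when the matroid is representable. They concluded that recognizing convex codes is $\exists\R$-hard and NP-hard. We give a short proof of these theorems using a different code, whose codewords are covectors and whose neurons come in opposite pairs. Separating each pair by a hyperplane and evaluating at three points produces a representation of the matroid. The argument needs neither order-forcing nor pseudoline arrangements, and it reduces the number of neurons from quadratic to linear in the size of the matroid.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A combinatorial neural code is a family $\scC$ of subsets of a finite set of neurons. Its members, the codewords, list the groups of neurons that may fire together. The standard example comes from place cells \cite{OD}, each of which fires while an animal is inside a certain region. These regions tend to be convex, which prompts the question of which codes are \emph{convex}, that is, produced by open convex sets in some $\R^d$ \cite{CIVY}.

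There are topological obstructions to convexity \cite{Cetal,CFS}, but they do not detect every non-convex code \cite{LSW}. Realizability in the plane is decidable \cite{BJ}. When the dimension is unrestricted, Kunin, Lienkaemper, and Rosen \cite{KLR} showed that the problem is at least as hard as deciding whether a system of polynomial inequalities has a real solution. They did so by turning representability of oriented matroids into convexity of codes. The purpose of this paper is to give a simpler proof of that result. We first establish the equivalence.

\begin{introtheorem}\label{thm:equiv}
Let $\cM$ be a uniform oriented matroid of rank 3 on $n+1$ elements, and let $g$ be one of them. From the chirotope of $\cM$ one can compute in polynomial time a code $\scD(\cM,g)$ on $2n+4$ neurons for which the following are equivalent:
\begin{enumerate}
\item[(i)] $\cM$ is representable;
\item[(ii)] $\scD(\cM,g)$ is realized by open half-planes in $\R^2$;
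\item[(iii)] $\scD(\cM,g)$ is realized by open convex sets in some $\R^d$.
\end{enumerate}
\end{introtheorem}

As in \cite{KLR}, hardness then follows from the theorem of Mn\"ev and Shor.

\begin{introtheorem}\label{thm:hard}
Deciding whether a code, given as a list of codewords, is open convex is $\exists\R$-hard and NP-hard.
\end{introtheorem}

The only earlier proof we know is that of \cite[Section 4]{KLR}; see also \cite{L}. It draws $\cM$ as an arrangement of pseudolines, thickens each pseudoline to a strip, and covers each strip with a chain of auxiliary neurons. The resulting code has $(n+1)(n+2)$ neurons and eight kinds of codewords. To recover straight lines from a convex realization, one determines the feasible walks in a graph on the codewords and applies the order-forcing theorem of Jeffs, Lienkaemper, and Youngs \cite{JLY}. The converse passes through a doubled pseudoline arrangement and a morphism of codes.

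We assign neurons to the two \emph{sides} of each element instead. The code is then given by a single formula, and a representation of $\cM$ realizes it directly. In an arbitrary convex realization, the two sides of an element are disjoint open convex sets, so a hyperplane separates them. These hyperplanes are already straight. Where two of them meet inside the ambient set, only one codeword is available, and it determines the signs of all the others. Two applications of this idea on the sides of a triangle, and one in its interior, give the proof.

Several ingredients have appeared before. The plan of the reduction, and the use of two boundary elements to single out a triangle, are from \cite{KLR}. Pairs of opposite neurons occur in the polar complex of Itskov, Kunin, and Rosen \cite{IKR}. Separating hyperplanes are used to stretch arrangements in fixed dimension by Bertschinger, El Maalouly, Kleist, Miltzow, and Weber \cite{BEKMW}. The way we add elements is Las Vergnas' lexicographic extension \cite[Section 7.2]{BLSWZ}.

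The codes of \cite{KLR} have the further property of lying below oriented matroids in Jeffs' minor order \cite{J}. So do ours. Write $\sfL^+\cN$ for the code of positive parts of covectors of $\cN$.

\begin{introtheorem}\label{thm:below}
For $\cM$ uniform of rank 3, the code $\scD(\cM,g)$ is a minor of $\sfL^+\cN$ for some oriented matroid $\cN$ of rank 3. Hence infinitely many non-isomorphic non-convex codes lie below oriented matroids.
\end{introtheorem}

Section~\ref{sec:background} fixes notation and states the results we quote. Section~\ref{sec:main} contains the whole proof of Theorems~\ref{thm:equiv} and~\ref{thm:hard}. Section~\ref{sec:minors} proves Theorem~\ref{thm:below} and, for completeness, gives a condensed form of the known proof that the polytope convex codes are the minors of codes of representable oriented matroids. Section~\ref{sec:questions} lists some questions. We do not treat the results of \cite{KLR} on sunflower codes or on functors.

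\section{Background}\label{sec:background}

Our reference for oriented matroids is \cite{BLSWZ}. We write $[n]=\{1,\dots,n\}$.

\subsection{Oriented matroids}

For a finite set $E$, let $\pm E$ consist of the symbols $e$ and $\bar e$ for $e\in E$. A \emph{signed set} is a subset $Y\subseteq\pm E$ containing no pair $\{e,\bar e\}$. We identify it with the sign vector having $Y_e=+$ if $e\in Y$, $Y_e=-$ if $\bar e\in Y$, and $Y_e=0$ otherwise. Thus $Y\supseteq V$ means that $Y$ agrees with $V$ wherever $V$ is nonzero.

An oriented matroid $\cM$ of rank 3 on $E$ is specified by its \emph{chirotope}, an alternating map $\chi:E^3\to\{+,0,-\}$ obeying the chirotope axioms \cite[Section 3.5]{BLSWZ}. It is \emph{uniform} if $\chi$ is nonzero on all triples of distinct elements. It is \emph{representable} if there are vectors $v_e\in\R^3$ with
\[
\chi(i,j,k)=\sign\det(v_i,v_j,v_k)\qquad\text{for all } i,j,k\in E.
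\]
\emph{Reorienting} an element $e$ negates $\chi$ on the triples containing $e$. This corresponds to negating $v_e$, so it does not affect representability.

We use the following standard normalization.

\begin{lem}\label{lem:normal}
Let $\cM$ be uniform of rank 3 on $n+1$ elements, and let $g\in E$. In polynomial time we can reorient and relabel so that $E=\{0,\dots,n\}$, $g=0$, and $\chi(0,i,j)=+$ whenever $0<i<j\le n$.
\end{lem}

\begin{proof}
The map $\chi(g,\cdot,\cdot)$ is the chirotope of the contraction $\cM/g$, which is uniform of rank 2. Every oriented matroid of rank 2 is representable, so $\chi(g,e,f)=\sign\det(u_e,u_f)$ for some pairwise independent $u_e\in\R^2$. Give any element other than $g$ the label $1$, and reorient each $e$ with $\chi(g,1,e)=-$. Now every $u_e$ makes a counterclockwise angle in $[0,\pi)$ with $u_1$, and $\chi(g,e,f)=+$ exactly when $u_e$ has the smaller angle. This relation is therefore a linear order, and we sort by it.
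\end{proof}

The class $\exists\R$ consists of the problems that reduce in polynomial time to deciding whether a Boolean combination of integer polynomial equations and inequalities has a real solution. It contains NP. Like \cite{KLR}, we take the following as the source of hardness.

\begin{thm}[Mn\"ev \cite{Mn}, Shor \cite{S}; see also \cite{Ma}]\label{thm:mnev}
Deciding whether a uniform oriented matroid of rank 3, given by its chirotope, is representable is $\exists\R$-complete.
\end{thm}

\subsection{Combinatorial codes}

Let $\cU=\{U_e\}$ be a finite family of subsets of a set $X$, indexed by neurons. The \emph{codeword of} $x\in X$ is $\{e\mid x\in U_e\}$, and $\code(\cU,X)$ is the set of all such codewords. We say that $(\cU,X)$ \emph{realizes} this code. A code is \emph{open convex}, or simply \emph{convex}, if it has a realization in which $X$ and all $U_e$ are open convex subsets of some $\R^d$.

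We need one fact about convex sets, the separation theorem: if $U,U'\subseteq\R^d$ are disjoint, nonempty, open, and convex, then some affine function is positive on $U$ and negative on $U'$.

\section{Representability and convexity}\label{sec:main}

\subsection{The code}

Let $\cM$ be uniform of rank 3, normalized as in Lemma~\ref{lem:normal}, and note that $n\ge2$. Put $m=n+1$. Extend $\chi$ to an alternating map on triples from $\{0,\dots,m\}$ by setting $\chi(i,j,m)=+$ for $i<j<m$. Then
\begin{equation}\label{eq:frame}
\chi(i,j,k)=+\qquad\text{whenever } i<j<k, \text{ and } i=0 \text{ or } k=m.
\end{equation}

\begin{defn}
For $0\le i<j\le m$, let $V^{ij}$ be the sign vector with $V^{ij}_k=\chi(i,j,k)$ for $0\le k\le m$. The \emph{covector code} of $(\cM,g)$ is the following code on the neurons $\pm\{0,\dots,m\}$:
\[
\scD(\cM,g):=\{\,Y \text{ a signed set}\mid Y\supseteq V^{ij}\text{ for some } i<j\,\}.
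\]
\end{defn}

The vector $V^{ij}$ vanishes exactly at $i$ and $j$, and the codewords are obtained by filling these two places with any of $+,0,-$. So the code has $2n+4$ neurons and at most $9\binom{n+2}{2}$ codewords, and it can be written down in polynomial time.

\begin{ex}
For $n=2$ the vectors $V^{01},V^{02},V^{03},V^{12},V^{13},V^{23}$ are
\[
(0,0,+,+),\ (0,-,0,+),\ (0,-,-,0),\ (+,0,0,+),\ (+,0,-,0),\ (+,+,0,0).
\]
The codewords are the sign vectors of the 6 vertices, 16 edges, and 11 regions of four lines in general position.
\end{ex}

The next lemma records what we use about the code when passing from a realization to a representation.

\begin{lem}\label{lem:words}
The sign vectors $(-,-,\dots,-)$, $(-,+,\dots,+)$, and $(+,\dots,+,-)$ are codewords. Moreover, let $1\le i<j\le n$, and let $Y$ be a codeword with $Y_i=0$.
\begin{enumerate}
\item[(a)] If $Y_0=-$, then $Y_j=+$.
\item[(b)] If $Y_m=-$, then $Y_j=-$.
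\item[(c)] If $Y_j=0$, then $Y=V^{ij}$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:frame}, the three vectors contain $V^{0m}$, $V^{01}$, and $V^{nm}$ respectively. Now suppose $Y\supseteq V^{kl}$ with $k<l$. All zeros of $Y$ lie in $\{k,l\}$, which gives (c) and shows $i\in\{k,l\}$.

If $k>0$, then $Y_0=\chi(k,l,0)=+$. So in (a) we have $(k,l)=(0,i)$ and $Y_j=\chi(0,i,j)=+$. If $l<m$, then $Y_m=\chi(k,l,m)=+$. So in (b) we have $(k,l)=(i,m)$ and $Y_j=\chi(i,m,j)=-$.
\end{proof}

\subsection{The equivalence}

\begin{thmone}
For $\cM$ uniform of rank 3, the following are equivalent: (i) $\cM$ is representable; (ii) $\scD(\cM,g)$ is realized by open half-planes in $\R^2$; (iii) $\scD(\cM,g)$ is convex.
\end{thmone}

\begin{proof}
(i)$\Rightarrow$(ii). Let $v_0,\dots,v_n$ represent $\chi$, and put $v_m=v_0+\varepsilon v_n-\varepsilon^2v_1$. For $0\le i<j\le n$, the lowest-order nonzero term of $\det(v_i,v_j,v_m)$ as a polynomial in $\varepsilon$ is
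\begin{equation}\label{eq:lex}
\begin{cases}
\det(v_0,v_i,v_j) & \text{if } i>0,\\
\varepsilon\det(v_0,v_j,v_n) & \text{if } i=0,\ j<n,\\
\varepsilon^2\det(v_0,v_1,v_n) & \text{if } i=0,\ j=n.
\end{cases}
\end{equation}
Each of these is positive, so for small $\varepsilon>0$ the vectors $v_0,\dots,v_m$ represent the extended $\chi$. By \eqref{eq:frame} we can repeat this step with $m$ in place of $n$. We obtain $w\in\R^3$ with $\det(v_i,v_j,w)>0$ for all $0\le i<j\le m$.

In the plane $X=\{x\mid\langle w,x\rangle=1\}$, let $U_k$ and $U_{\bar k}$ be the half-planes $\langle v_k,x\rangle>0$ and $\langle v_k,x\rangle<0$. The $i$-th and $j$-th boundary lines cross at the single point $(v_i\times v_j)/\det(v_i,v_j,w)$, whose codeword is $V^{ij}$. All nine signed sets containing $V^{ij}$ occur near this point. Conversely, the lines are not all parallel, so every cell of their arrangement has a crossing in its closure. Its codeword then contains the codeword of that crossing. Thus $\code(\cU,X)=\scD(\cM,g)$.

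\medskip
(ii)$\Rightarrow$(iii) is immediate.

\medskip
(iii)$\Rightarrow$(i). Let $(\cU,X)$ be a convex realization in $\R^d$, and write $Y(x)$ for the codeword of $x\in X$. Choose $o,a,b\in X$ with
\[
Y(o)=(-,-,\dots,-),\qquad Y(a)=(-,+,\dots,+),\qquad Y(b)=(+,\dots,+,-).
\]
For $k\in[n]$, the sets $U_k$ and $U_{\bar k}$ are nonempty, and they are disjoint because codewords are signed sets. Take an affine function $h_k$ that is positive on $U_k$ and negative on $U_{\bar k}$. For all $x\in X$,
\begin{equation}\label{eq:agree}
Y(x)_k\neq0\ \Longrightarrow\ \sign h_k(x)=Y(x)_k .
\end{equation}
In particular, $h_k(x)=0$ forces $Y(x)_k=0$. Scale $h_k$ so that $h_k(o)=-1$. Then
\[
h_k\bigl(o+s(a-o)+t(b-o)\bigr)=\alpha_ks+\beta_kt-1,
\]
where $\alpha_k=1+h_k(a)>1$ and $\beta_k=1+h_k(b)>1$. We claim that
\[
v_0=(0,0,1),\qquad v_k=(1,\alpha_k,\beta_k)\quad(k\in[n])
\]
represent $\cM$. Fix $1\le i<j\le n$.

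The function $h_i$ vanishes at $a_i=o+(a-o)/\alpha_i$ and at $b_i=o+(b-o)/\beta_i$. By convexity, $a_i\in[o,a]\subseteq U_{\bar0}$ and $b_i\in[o,b]\subseteq U_{\bar m}$. Lemma~\ref{lem:words}(a),(b) and \eqref{eq:agree} therefore give
\[
h_j(a_i)>0>h_j(b_i).
\]
The first inequality says $\alpha_j/\alpha_i>1$. Hence $\det(v_0,v_i,v_j)=\alpha_j-\alpha_i$ is positive, in agreement with $\chi(0,i,j)=+$.

The two inequalities together give a point $q\in X$, strictly between $a_i$ and $b_i$, with $h_i(q)=h_j(q)=0$. It has the form $q=o+s(a-o)+t(b-o)$ with $t>0$. By Lemma~\ref{lem:words}(c) we have $Y(q)=V^{ij}$, so \eqref{eq:agree} yields
\[
\sign(\alpha_ks+\beta_kt-1)=\chi(i,j,k)\qquad\text{for all } k\in[n].
\]
In other words, the line $\{(\alpha,\beta)\mid\alpha s+\beta t=1\}$ passes through $(\alpha_i,\beta_i)$ and $(\alpha_j,\beta_j)$, and $(\alpha_k,\beta_k)$ lies above or below it according as $\chi(i,j,k)$ is $+$ or $-$. Since $\alpha_i<\alpha_j$, this means $\sign\det(v_i,v_j,v_k)=\chi(i,j,k)$, as claimed.
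\end{proof}

\subsection{The convex code decision problem}

\begin{thmtwo}
Deciding whether a code, given as a list of codewords, is open convex is $\exists\R$-hard and NP-hard.
\end{thmtwo}

\begin{proof}
By Theorem~\ref{thm:equiv}, the map $\cM\mapsto\scD(\cM,g)$, for any choice of $g$, is a polynomial-time reduction from the problem in Theorem~\ref{thm:mnev}. Finally, $\mathrm{NP}\subseteq\exists\R$.
\end{proof}

\begin{rmk}
The list has $O(n^2)$ codewords on $O(n)$ neurons, so the conclusion also holds when input size is measured by the number of codewords. By condition (ii), the same reduction shows that realizability by open convex sets in $\R^d$ is $\exists\R$-hard for each fixed $d\ge2$.
\end{rmk}

\begin{rmk}
Some authors require $X=\R^d$. For that convention, add a new neuron to every codeword, and then add the empty codeword. In a realization of the new code, the set of the new neuron contains all the others and plays the role of $X$. Conversely, $X$ can serve as the set of the new neuron, after taking products with an open interval to leave room for the empty codeword. So Theorem~\ref{thm:hard} holds under either convention.
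\end{rmk}

\section{Codes below oriented matroids}\label{sec:minors}

We recall the minor order of Jeffs \cite{J}. A \emph{trunk} of a code $\scC$ is either the empty set or a set of the form $\tk(\sigma)=\{\tau\in\scC\mid\sigma\subseteq\tau\}$. A \emph{morphism} is a map of codes under which trunks pull back to trunks. For example, any sets $\sigma_1,\dots,\sigma_r$ of neurons define a morphism $\tau\mapsto\{i\mid\sigma_i\subseteq\tau\}$. A \emph{minor} of $\scC$ is a code obtained from it by repeatedly passing to a trunk or to the image of a morphism. For an oriented matroid $\cN$, the code $\sfL^+\cN$ consists of the sets $\{e\mid Y_e=+\}$, where $Y$ ranges over the covectors of $\cN$.

\subsection{Non-convex codes}

We use two textbook facts about a uniform oriented matroid of rank 3 with chirotope $\chi$.
\begin{itemize}
\item Its cocircuits are the sign vectors $\pm\chi(i,j,\cdot)$ with $i\ne j$. Compositions of cocircuits are covectors, and each covector is the union of the cocircuits it contains \cite[Sections 3.5 and 3.7]{BLSWZ}. Here the composition of $Y$ with $Z$ fills the zeros of $Y$ with the entries of $Z$.
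\item For distinct elements $e_1,e_2,e_3$, there is a rank 3 \emph{lexicographic extension} $[e_1^+,e_2^+,e_3^-]$ by a new element $p$. For $i\neq j$, the sign $\chi(i,j,p)$ is the first nonzero one among $\chi(i,j,e_1)$, $\chi(i,j,e_2)$, $-\chi(i,j,e_3)$ \cite[Section 7.2]{BLSWZ}.
\end{itemize}

\begin{thmthree}
For $\cM$ uniform of rank 3, the code $\scD(\cM,g)$ is a minor of $\sfL^+\cN$ for some oriented matroid $\cN$ of rank 3. Hence infinitely many non-isomorphic non-convex codes lie below oriented matroids.
\end{thmthree}

\begin{proof}
The three cases of \eqref{eq:lex} show that adjoining $m$ is the lexicographic extension $[0^+,n^+,1^-]$. Extend once more by $[0^+,m^+,1^-]$, and call the new element $\infty$. We obtain a uniform oriented matroid $\widehat\cM$ of rank 3 with $\chi(i,j,\infty)=+$ for all $0\le i<j\le m$.

The cocircuits of $\widehat\cM$ that are positive at $\infty$ are the sets $V^{ij}\cup\{\infty\}$, so each covector positive at $\infty$ contains one of these. Conversely, we can fill the zeros of $V^{ij}\cup\{\infty\}$ as we please by composing with $\pm\chi(j,\infty,\cdot)$ and $\pm\chi(i,\infty,\cdot)$. So the covectors positive at $\infty$ are exactly the sets $Y\cup\{\infty\}$ with $Y\in\scD(\cM,g)$.

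Form $\cN$ from $\widehat\cM$ by adding, for each $0\le k\le m$, an antiparallel element $\bar k$, on which every covector has the sign opposite to its sign on $k$. The trunk of $\{\infty\}$ in $\sfL^+\cN$ is $\{Y\cup\{\infty\}\mid Y\in\scD(\cM,g)\}$, and forgetting $\infty$ is a morphism from this trunk onto $\scD(\cM,g)$.

There is a non-representable uniform oriented matroid of rank 3 on nine elements \cite[Section 8.3]{BLSWZ}, and lexicographic extensions of it give arbitrarily large ones. Their codes are non-convex by Theorem~\ref{thm:equiv}. They have at least $\binom{n+2}{2}$ codewords, so they fall into infinitely many isomorphism classes.
\end{proof}

\subsection{Polytope convex codes}

A code is \emph{polytope convex} if it has a realization in which $X$ and all $U_e$ are interiors of convex polytopes, possibly empty. Nothing above depends on the following result. The proof is that of \cite{J,KLR}, condensed.

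\begin{prop}[\cite{KLR}]
A code is polytope convex if and only if it is a minor of $\sfL^+\cN$ for some representable oriented matroid $\cN$.
\end{prop}

\begin{proof}
Given a polytope realization $(\cU,X)$ of $\scC$, let $c:X\to\scC$ send each point to its codeword. The preimage under $c$ of a trunk is empty or is an intersection of $X$ with some of the $U_e$, so it is the interior of a polytope. A trunk $T$ is realized by restricting $\cU$ to $c^{-1}(T)$. The image of a morphism $f$ is realized in $X$ by the sets $c^{-1}(f^{-1}(\tk(\{j\})))$. Thus polytope convexity passes to minors. If $\cN$ is represented by linear forms on $\R^d$, then $\sfL^+\cN$ is realized by the sets where these forms are positive inside $(-1,1)^d$. This proves one direction.

For the other, take a polytope realization of $\scC$ in $\R^d$, and describe $X$ and each $U_e$ by finitely many strict affine inequalities $\ell>0$. Homogenize the functions $\ell$, add the form $x_{d+1}$, and let $\cN$ be the oriented matroid of these linear forms. Let $\sigma$ consist of $x_{d+1}$ and the forms describing $X$, and let $\sigma_e$ consist of the forms describing $U_e$. Then $\tau\mapsto\{e\mid\sigma_e\subseteq\tau\}$ is a morphism from the trunk $\tk(\sigma)$ of $\sfL^+\cN$ onto $\scC$.
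\end{proof}

\section{Open questions}\label{sec:questions}

The separating hyperplanes in the proof of Theorem~\ref{thm:equiv} exist for any code made of signed sets. The boundary elements $0$ and $m$ are used to find a plane in which they all cross. We do not know whether such elements can be dispensed with.

\begin{question}
Let $\cM$ be uniform of rank 3, and regard the set of all its covectors as a code on $\pm E$. If this code is convex, must $\cM$ be representable?
\end{question}

Uniformity enters through Lemma~\ref{lem:words}, and it also means that the hyperplanes are never required to be concurrent.

\begin{question}
Is there a similar covector code whose convexity detects representability for oriented matroids that are not uniform, or that have higher rank?
\end{question}

Finally, Theorem~\ref{thm:hard} is only a lower bound. The codes $\scD(\cM,g)$ are realizable in the plane whenever they are realizable at all, so they shed no light on the following question from \cite{CFS}.

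\begin{question}
Is convexity of codes decidable when the dimension is unrestricted?
\end{question}

\end{document}
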